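\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\Sn}{\mathbb{S}^n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inter}{int}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]

\begin{document}

\title[Relative arbitrage under eigenvalue bounds: a short proof]{Relative arbitrage under eigenvalue bounds: a short proof of the viscosity characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Logarithmic transformation, nonlinear elliptic PDE, penalization, relative arbitrage, stochastic optimal control, viscosity solutions}
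\subjclass[2020]{93E20, 49L25, 91G10, 53E10}

\begin{abstract}
Motivated by relative arbitrage, Lai, Shkolnikov and Soner have studied the longest time for which a continuous martingale can be kept almost surely in a compact set $K$, given lower and upper bounds on the eigenvalues of its instantaneous covariation matrix. They showed that this time is an upper semicontinuous viscosity solution of a fully nonlinear elliptic equation with zero boundary condition, and that it is the only one if $K$ lies in the interior of its images under a family of similarities tending to the identity. We give a shorter proof in the same generality. The value function is obtained as a limit of logarithmically transformed discounted control problems with a Lipschitz running cost. Both viscosity inequalities then come from a single It\^o expansion, without measurable selection, changes of measure, degenerate stochastic differential equations, or a separate analysis of critical points. For uniqueness, we condense the original argument, which rests on the Crandall-Ishii Lemma.
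\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

Fernholz \cite[Section 3.3]{Fer02} observed that a sufficiently volatile equity market can be outperformed with certainty, given enough time. Such a \textit{relative arbitrage} need not exist over short horizons \cite{FKR18}, which raises the question of the critical horizon. Larsson and Ruf \cite{LR21,LR24} answered it when volatility is measured by the trace of the covariation matrix of the market weights. They reduced the question to that of keeping a martingale in a simplex for as long as possible, and linked the latter to the minimum curvature flow. Lai, Shkolnikov and Soner \cite{LSS25} have since replaced the trace condition by conditions on the ordered eigenvalues. The purpose of this paper is to simplify the proof of their main theorem.

\medskip

Fix $n\ge2$, $k\in\{1,\ldots,n-1\}$ and $L\ge1$. Let $\Sn$ be the space of symmetric $n\times n$ matrices, and let $\lambda_{(1)}(a)\ge\cdots\ge\lambda_{(n)}(a)$ be the eigenvalues of $a\in\Sn$. Write $\Pi_m(a)$ for the minimum of $\tr(aP)$ over orthogonal projections $P$ of rank $m$, which is the sum of the $m$ smallest eigenvalues. Put
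\begin{align*}
\cA&:=\big\{a\in\Sn:\ 0\preceq a\preceq LI,\ \ \lambda_{(n-k)}(a)\ge1\big\},\\
\cS&:=\big\{a\in\Sn:\ 0\preceq a\preceq LI,\ \ \Pi_m(a)\ge m-k\ \text{ for }\ m=k+1,\ldots,n\big\}.
\end{align*}
Both sets are compact, $\cS$ is convex, and $\cA\subset\cS$. Let $\mathcal{P}_x$ consist of the laws on $C([0,\infty),\rr^n)$ that make the coordinate process $X$ a martingale with $X(0)=x$ and covariation matrix $\langle X\rangle=\int_0^\cdot a(t)\,\dd t$, where almost surely $a(t)\in\cS$ for a.e.\ $t$. For a compact $K\subset\rr^n$, the value function and the nonlinearity of \cite{LSS25} are
\begin{gather}
v(x):=\sup_{\mathrm{P}\in\mathcal{P}_x}\mathrm{P}\text{-ess}\inf\tau_K,\quad\text{where}\quad\tau_K:=\inf\{t\ge0:\,X(t)\notin K\},\label{def v}\\
F(p,M):=\inf\Big\{-\frac12\tr(Ma):\ a\in\cA,\ ap=0\Big\},\quad(p,M)\in\rr^n\times\Sn.\label{def F}
\end{gather}
In the financial application, $K$ is an isometric copy of the probability simplex and $v$ gives the critical horizon; see \cite[Section 1]{LSS25}. The result we prove is \cite[Theorem 1.1]{LSS25}.

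\begin{thm}\label{thm main}
Let $n\ge2$, $1\le k\le n-1$, $L\ge1$, and let $K\subset\rr^n$ be compact.
\begin{enumerate}[(a)]
\item The function $v$ is upper semicontinuous and solves $F(\nabla v,\nabla^2v)=1$ on $K$ with zero boundary condition, in the viscosity sense of Definition \ref{def visc}.
\item There is no other upper semicontinuous viscosity solution of this problem, provided that $K\subset\inter T_\iota(K)$ for a family of maps $T_\iota$, $\iota\in(1,2]$, each composed of a rotation, a dilation and a translation, which tends to the identity as $\iota\downarrow1$.
\end{enumerate}
\end{thm}

The difficulties in part (a) stem from the almost sure constraint in \eqref{def v} and from its counterpart $ap=0$ in \eqref{def F}. The first can make $v$ discontinuous, and the second makes $F$ discontinuous. We replace both by penalties. For $\beta>0$ and $g:=\min(\operatorname{dist}(\cdot,K),1)$, let
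\begin{align}
v_\beta(x)&:=-\frac1\beta\,\log\,\inf_{\mathrm{P}\in\mathcal{P}_x}\E^{\mathrm{P}}\bigg[\int_0^\infty\beta e^{-\beta t}g(X(t))\,\dd t\bigg],\label{def vb}\\
F_\beta(p,M)&:=\min_{a\in\cS}\Big(-\frac12\tr(Ma)+\frac\beta2\,p^\top ap\Big).\label{def Fb}
\end{align}
The infimum in \eqref{def vb} is an ordinary discounted control problem on $\rr^n$, with no boundary and a Lipschitz value function. Its Bellman equation shows that $v_\beta$ is a subsolution of $F_\beta=1$ everywhere and a supersolution on $K$. Part (a), including the boundary condition, follows because $v_\beta$ tends to $v$ from above and $F_\beta$ tends to $F$ from below as $\beta\to\infty$.

\begin{rmk}
\begin{enumerate}[(a)]
\item The proof in \cite{LSS25}, the only earlier one we know, follows the plan of \cite{LR24} and works with $v$ directly. It imports from \cite[Proposition 2.2]{LR24} an almost sure dynamic programming principle at stopping times, which is proved by measurable selection. It then computes the envelopes of $F$, solves the problem in a ball, and changes measure to get the subsolution property. For the supersolution property, it constructs a diffusion along the level sets of the test function and adds a perturbation argument at critical points. None of these steps is needed here.
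\item We retain three ingredients of \cite{LSS25}: the compactness of $\mathcal{P}_x$, the fact that $\cS$ is a convexification of $\cA$, and the strategy for uniqueness (see also \cite[Section 4]{LR24}). All three are proved below, in shortened form. Apart from textbook stochastic calculus \cite{RY99}, the only result we quote is the Crandall-Ishii Lemma. As in \cite{LSS25}, it is used for part (b) of the theorem only.
\item The devices behind \eqref{def vb} are known. Approximating an essential supremum by standard control problems goes back to work on parabolic level set equations by Buckdahn, Cardaliaguet and Quincampoix \cite{BCQ01}; see also \cite{ST02,DDR10}. Discounted distance costs were used for state constraints in \cite{BPQR98}. The logarithmic transformation is Fleming's \cite{Fle78}, and we pass to the limit in the manner of Barles and Perthame \cite{BP88}. Moreover, the identity $\mathrm{P}\text{-ess}\inf\tau_K=\inf_{\beta>0}\big(-\beta^{-1}\log\E^{\mathrm{P}}[e^{-\beta\tau_K}]\big)$ serves to prove semicontinuity in \cite[Lemma 2.1]{LR24}. Our contribution is the observation that the single approximation \eqref{def vb} yields all of Theorem \ref{thm main}(a), for every compact $K$.
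\end{enumerate}
\end{rmk}

Section \ref{sec2} treats the convergence of $v_\beta$ and the dynamic programming principle for the discounted problem. The two parts of Theorem \ref{thm main} are proved in Sections \ref{sec3} and \ref{sec4}.

\section{Properties of the value function and its approximations}\label{sec2}

The goal of this section is Proposition \ref{prop approx}, which recovers $v$ from the $v_\beta$, together with the dynamic programming principle of Proposition \ref{prop dpp}. We may assume $K\ne\varnothing$.

Call a continuous martingale $Y$, on any filtered probability space, \textit{admissible} if $Y(0)=0$ and $\langle Y\rangle=\int_0^\cdot a(t)\,\dd t$ with $a(\cdot)$ taking values in $\cS$. Thus, $\mathcal{P}_x$ is the set of laws of $x+Y$ with $Y$ admissible. Since $\tr a=\Pi_n(a)$, every admissible $Y$ satisfies
\begin{equation}\label{second moment}
(n-k)t\le\E\big[|Y(t)|^2\big]\le nLt,\quad t\ge0.
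\end{equation}
As $K$ is closed, $v(x)$ is the supremum of all $T>0$ such that, for some admissible $Y$, the process $x+Y$ stays in $K$ on $[0,T]$ almost surely (with $\sup\varnothing:=0$). Hence,
\begin{equation}\label{v bounded}
0\le v\le\operatorname{diam}(K)^2/(n-k)\ \text{ on }K,\qquad v=0\ \text{ on }\rr^n\backslash K.
\end{equation}

\begin{lemma}\label{lem compact}
Every sequence of admissible processes has a subsequence that converges in law to an admissible process.
\end{lemma}

\begin{proof}
For admissible $Y$, the Burkholder-Davis-Gundy inequality gives $\E[|Y(t)-Y(s)|^4]\le C(t-s)^2$ with $C=C(n,L)$. By Kolmogorov's tightness criterion \cite[Chapter XIII, Theorem 1.8]{RY99}, a subsequence converges in law.

For $N\in\Sn$, put $\sigma(N):=\max_{a\in\cS}\tr(Na)$. If $Y$ is admissible, then $Y$ is a martingale and $Y(t)^\top NY(t)-\sigma(N)t$ is a supermartingale. Both properties pass to a limit in law, in its own filtration: test the increments against bounded continuous nonnegative functions of the past, and use the fourth moment bound for uniform integrability. For the limit $Y$, the process $\tr(N\langle Y\rangle(t))-\sigma(N)t$ is therefore a continuous supermartingale of finite variation, so it is non-increasing. Let $N$ run through a countable dense subset of $\Sn$. Since $\cS$ is compact and convex, we find that almost surely all difference quotients of $\langle Y\rangle$ lie in $\cS$. Thus, $\langle Y\rangle$ is Lipschitz and its derivative lies in $\cS$ a.e.
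\end{proof}

For $\beta>0$, $x\in\rr^n$ and admissible $Y$, let
\[
J_\beta(x,Y):=\E\bigg[\int_0^\infty\beta e^{-\beta t}g(x+Y(t))\,\dd t\bigg],\qquad\psi_\beta(x):=\inf_YJ_\beta(x,Y),
\]
so that $v_\beta=-\beta^{-1}\log\psi_\beta$. Infima over $Y$ always range over admissible processes. Like $g$, the functions $J_\beta(\cdot,Y)$ and $\psi_\beta$ are $1$-Lipschitz with values in $[0,1]$.

\begin{prop}\label{prop approx}
Each $v_\beta$ is finite and continuous, and $v\le v_\beta$ on $\rr^n$. Moreover,
\begin{equation}\label{limsup}
\limsup_{j\to\infty}v_{\beta_j}(x_j)\le v(x)\quad\text{whenever }\beta_j\to\infty\text{ and }x_j\to x.
\end{equation}
In particular, $v_\beta\to v$ pointwise as $\beta\to\infty$, and $v$ is upper semicontinuous.
\end{prop}

\begin{proof}
If $x+Y$ stays in $K$ on $[0,T]$ almost surely, then $J_\beta(x,Y)\le e^{-\beta T}$. Together with $\psi_\beta\le1$, this gives $v\le v_\beta$. In the other direction, we claim that for any $T>0$, $\beta_j>0$ and $x_j\to x$,
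\begin{equation}\label{implication}
\beta_j^{-1}e^{\beta_jT}\psi_{\beta_j}(x_j)\to0\quad\implies\quad v(x)\ge T.
\end{equation}
Indeed, under the hypothesis we can choose admissible $Y_j$ with
\[
\E\bigg[\int_0^Tg(x_j+Y_j(t))\,\dd t\bigg]\le\beta_j^{-1}e^{\beta_jT}J_{\beta_j}(x_j,Y_j)\to0.
\]
Lemma \ref{lem compact} provides an admissible $Y$ with $\E[\int_0^Tg(x+Y(t))\,\dd t]=0$. Since $g>0$ off $K$ and the paths are continuous, $x+Y$ stays in $K$ on $[0,T]$ almost surely. This proves \eqref{implication}.

If $\psi_\beta(x)=0$, then \eqref{implication} with constant sequences gives $v(x)=\infty$, contrary to \eqref{v bounded}. Hence, $v_\beta$ is finite and continuous. Finally, let $\beta_j\to\infty$, $x_j\to x$ and $0<T<\limsup_jv_{\beta_j}(x_j)$. Then $e^{\beta_jT}\psi_{\beta_j}(x_j)\le1$ along a subsequence, so $v(x)\ge T$ by \eqref{implication}. As $v\ge0$, this proves \eqref{limsup}.
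\end{proof}

We need dynamic programming only for $\psi_\beta$ and only at deterministic times. Because $\psi_\beta$ is Lipschitz, the classical argument with a countable partition suffices.

\begin{prop}\label{prop dpp}
For all $\beta,h>0$ and $x\in\rr^n$,
\begin{equation}\label{dpp}
\psi_\beta(x)=\inf_Y\,\E\bigg[\int_0^h\beta e^{-\beta t}g(x+Y(t))\,\dd t+e^{-\beta h}\psi_\beta(x+Y(h))\bigg].
\end{equation}
\end{prop}

\begin{proof}
The part of $J_\beta(x,Y)$ incurred after time $h$ is $e^{-\beta h}R(Y)$, where
\[
R(Y):=\E\bigg[\int_0^\infty\beta e^{-\beta t}g(x+Y(h+t))\,\dd t\bigg].
\]
Partition $\rr^n$ into countably many Borel sets $Q_i$ of diameter at most $\varepsilon$ and pick $x_i\in Q_i$. Given an admissible $Y$, let $E_i:=\{x+Y(h)\in Q_i\}$. If $\mathrm{P}(E_i)>0$, then $Y(h+\cdot)-Y(h)$ is admissible under $\mathrm{P}(\,\cdot\,|E_i)$. Since $g$ and $\psi_\beta$ are $1$-Lipschitz,
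\[
R(Y)\ge\sum_i\mathrm{P}(E_i)\big(\psi_\beta(x_i)-\varepsilon\big)\ge\E\big[\psi_\beta(x+Y(h))\big]-2\varepsilon.
\]
Conversely, on a product space take admissible $Y_i$, independent of $Y$ and of each other, with $J_\beta(x_i,Y_i)\le\psi_\beta(x_i)+\varepsilon$. The process $\widetilde Y(t):=Y(t\wedge h)+\sum_i\mathbf{1}_{E_i}Y_i((t-h)^+)$ is admissible, agrees with $Y$ on $[0,h]$, and satisfies
\[
R(\widetilde Y)\le\sum_i\mathrm{P}(E_i)\big(\psi_\beta(x_i)+2\varepsilon\big)\le\E\big[\psi_\beta(x+Y(h))\big]+3\varepsilon.
\]
As $\varepsilon\downarrow0$, the two estimates give ``$\ge$'' and ``$\le$'' in \eqref{dpp}, respectively.
\end{proof}

\section{Viscosity solution property}\label{sec3}

We now prove Theorem \ref{thm main}(a). The notion of solution is that of \cite[Definition 3.1]{LSS25}. Superscript and subscript stars mark upper and lower semicontinuous envelopes, taken relative to $K$ for functions on $K$. We abbreviate $F(\nabla\varphi(x),\nabla^2\varphi(x))$ to $F[\varphi](x)$, and likewise for $F_*$, $F^*$ and $F_\beta$.

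\begin{defn}\label{def visc}
Let $u\!:K\to\rr$ be bounded, and let $\varphi$ range over $C^2(\rr^n)$.
\begin{enumerate}[(a)]
\item We call $u$ a \textit{subsolution} in $\inter K$ if $F_*[\varphi](x)\le1$ whenever $x\in\inter K$ maximizes $u^*-\varphi$ over $K$. Its \textit{zero boundary condition} requires the same at all $x\in\partial K$ with $u^*(x)>0$.
\item We call $u$ a \textit{supersolution} in $\inter K$ if $F^*[\varphi](x)\ge1$ whenever $x\in\inter K$ minimizes $u_*-\varphi$ over $K$. Its \textit{zero boundary condition} requires the same at all $x\in\partial K$ with $u_*(x)<0$.
\item If all requirements in (a) and (b) are met, $u$ is a \textit{viscosity solution} of $F(\nabla u,\nabla^2u)=1$ on $K$ \textit{with zero boundary condition}.
\end{enumerate}
\end{defn}

The function $F_\beta$ of \eqref{def Fb} is continuous in $(p,M)$ and non-decreasing in $\beta$. The first lemma identifies its limit. This is the only place where $\cS$ and $\cA$ have to be compared.

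\begin{lemma}\label{lem Fb}
We have $F_\beta\uparrow F$ pointwise on $\rr^n\times\Sn$ as $\beta\uparrow\infty$.
\end{lemma}

\begin{proof}
We first show that, for any $N\in\Sn$, the maximum of $\tr(Na)$ over $a\in\cS$ is attained in $\cA$. Both sets are invariant under orthogonal conjugation, so we may take $N=\operatorname{diag}(\nu_1,\ldots,\nu_n)$ with $\nu_1\ge\cdots\ge\nu_n$. Then $N=N^+-\int_0^\infty P_s\,\dd s$, where $N^+:=\operatorname{diag}(\nu_1^+,\ldots,\nu_n^+)$ and $P_s$ projects onto the coordinates with $\nu_i<-s$. By the definition of $\cS$,
\[
\tr(Na)\le L\tr(N^+)-\int_0^\infty(\operatorname{rank}P_s-k)^+\,\dd s,\quad a\in\cS.
\]
Equality holds for the diagonal matrix with $a_{ii}=L$ if $\nu_i>0$ and $a_{ii}=\mathbf{1}_{\{i\le n-k\}}$ otherwise, which belongs to $\cA$.

Taking $N=M-\beta pp^\top$, we obtain a minimizer $a_\beta\in\cA$ in \eqref{def Fb}. Now, $F_\beta(p,M)\le F(p,M)$ because $\cA\subset\cS$, and $F(p,M)<\infty$ because $\cA$ contains a projection annihilating $p$. It follows that $p^\top a_\beta p=O(1/\beta)$. Any limit point $a\in\cA$ of $a_\beta$ as $\beta\to\infty$ thus has $p^\top ap=0$, that is, $ap=0$. Consequently, $F(p,M)\le-\frac12\tr(Ma)\le\lim_{\beta\to\infty}F_\beta(p,M)$.
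\end{proof}

The second lemma is the Bellman equation of the discounted problem, written for $v_\beta$.

\begin{lemma}\label{lem hjb}
Let $\beta>0$ and $\varphi\in C^2(\rr^n)$.
\begin{enumerate}[(a)]
\item If $v_\beta-\varphi$ has a local maximum at $x\in\rr^n$, then $F_\beta[\varphi](x)\le1$.
\item If $v_\beta-\varphi$ has a local minimum at $x\in\rr^n$ and $x\in K$, then $F_\beta[\varphi](x)\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Add a constant to $\varphi$ so that $\varphi(x)=v_\beta(x)$. Let $\chi\!:\rr^n\to[0,1]$ be smooth, equal to $1$ near $x$, and supported in a ball on which the extremum at $x$ is global. Put $f:=\chi e^{-\beta\varphi}$ in case (a) and $f:=\chi e^{-\beta\varphi}+1-\chi$ in case (b). Then $f(x)=\psi_\beta(x)$. Since $0\le\psi_\beta\le1$, we have $f\le\psi_\beta$ on $\rr^n$ in case (a) and $f\ge\psi_\beta$ on $\rr^n$ in case (b).

Set $\ell(y,a):=\beta g(y)-\beta f(y)+\frac12\tr(a\nabla^2f(y))$. For admissible $Y$ with $\dd\langle Y\rangle=a(t)\,\dd t$, It\^o's formula gives
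\begin{align*}
&\E\bigg[\int_0^h\beta e^{-\beta t}g(x+Y(t))\,\dd t+e^{-\beta h}f(x+Y(h))\bigg]-f(x)\\
&\qquad=\E\bigg[\int_0^he^{-\beta t}\,\ell(x+Y(t),a(t))\,\dd t\bigg]=\E\bigg[\int_0^h\ell(x,a(t))\,\dd t\bigg]+o(h)
\end{align*}
as $h\downarrow0$. The error is uniform in $Y$, by \eqref{second moment} and because $\ell$ is bounded and uniformly continuous on $\rr^n\times\cS$.

Take the infimum over $Y$. By Proposition \ref{prop dpp}, the left-hand side becomes nonpositive in case (a) and nonnegative in case (b). The right-hand side becomes $h\min_{a\in\cS}\ell(x,a)+o(h)$, since each constant $a\in\cS$ is realized by $Y=a^{1/2}W$ with a standard Brownian motion $W$. Hence, $\min_{a\in\cS}\ell(x,a)$ is nonpositive in case (a) and nonnegative in case (b). Finally, $\nabla^2f=\beta f\,(\beta\nabla\varphi\nabla\varphi^\top-\nabla^2\varphi)$ at $x$, so that
\[
\min_{a\in\cS}\ell(x,a)=\beta g(x)+\beta f(x)\big(F_\beta[\varphi](x)-1\big).
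\]
Both claims follow, as $f(x)>0$, $g\ge0$, and $g=0$ on $K$.
\end{proof}

By \eqref{v bounded} and Proposition \ref{prop approx}, $v$ is bounded and $v^*=v$. It remains to let $\beta\to\infty$ in Lemma \ref{lem hjb}, which we do along the integers $\beta=j$.

\subsection{Subsolution property}

Let $x$ maximize $v-\varphi$ over $K$, where $x\in\inter K$ or $v(x)>0$. Then $x$ also maximizes $v-\varphi$ over a small closed ball $B\subset\rr^n$ centered at $x$. This is clear if $x\in\inter K$. If $v(x)>0$, it holds because $(v-\varphi)(y)=-\varphi(y)<(v-\varphi)(x)$ for $y\notin K$ near $x$. Adding $|\cdot-x|^4$ to $\varphi$, we make $x$ the only maximizer in $B$ without changing $\nabla\varphi(x)$ or $\nabla^2\varphi(x)$.

Let $x_j$ maximize $v_j-\varphi$ over $B$. Then
\[
(v_j-\varphi)(x_j)\ge(v_j-\varphi)(x)\ge(v-\varphi)(x),
\]
so by \eqref{limsup} every limit point of $(x_j)$ maximizes $v-\varphi$ over $B$. Thus, $x_j\to x$. For fixed $\beta$ and all large $j$, Lemma \ref{lem hjb}(a) gives $F_\beta[\varphi](x_j)\le F_j[\varphi](x_j)\le1$. Letting first $j\to\infty$ and then $\beta\to\infty$, we conclude from Lemma \ref{lem Fb} that $F_*[\varphi](x)\le F[\varphi](x)\le1$. \qed

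\subsection{Supersolution property}

The boundary condition is void because $v\ge0$. Let $x\in\inter K$ minimize $v_*-\varphi$ over $K$. Subtracting $|\cdot-x|^4$ from $\varphi$, we make $x$ the only minimizer. Let $x_j$ minimize $v_j-\varphi$ over $K$. By Proposition \ref{prop approx}, for every $y\in K$,
\[
\limsup_{j\to\infty}\,(v_*-\varphi)(x_j)\le\limsup_{j\to\infty}\,(v_j-\varphi)(x_j)\le\lim_{j\to\infty}(v_j-\varphi)(y)=(v-\varphi)(y).
\]
The infimum of the right-hand side over $y\in K$ is $(v_*-\varphi)(x)$. As $v_*$ is lower semicontinuous, every limit point of $(x_j)$ minimizes $v_*-\varphi$, so $x_j\to x$. For large $j$ we then have $x_j\in\inter K$, and Lemmas \ref{lem Fb} and \ref{lem hjb}(b) give $F[\varphi](x_j)\ge F_j[\varphi](x_j)\ge1$. Therefore, $F^*[\varphi](x)\ge1$. This completes the proof of Theorem \ref{thm main}(a). \qed

\section{Uniqueness}\label{sec4}

Theorem \ref{thm main}(b) follows by applying the next proposition to two solutions in both orders.

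\begin{prop}\label{prop uniq}
Let $K$ satisfy the hypothesis of Theorem \ref{thm main}(b). Suppose $u$ is a subsolution and $\widetilde u$ is a supersolution in $\inter K$, both upper semicontinuous on $K$ and satisfying their zero boundary conditions. Then $u\le\widetilde u$ on $K$.
\end{prop}

We need no formula for the envelopes of $F$. Directly from \eqref{def F}, the function $F(p,\cdot)$ is non-increasing, positively homogeneous, and Lipschitz uniformly in $p$, and
\begin{equation}\label{invariance}
F(cOp,OMO^\top)=F(p,M)\quad\text{for all }c>0\text{ and all orthogonal }O.
\end{equation}
In particular, $F^*(0,0)=0$, and $F^*$ also satisfies \eqref{invariance}. Moreover, $F$ is continuous where $p\ne0$. Indeed, if $(p_j,M_j)\to(p,M)$ with $p\ne0$, then we can write $p_j=c_jO_jp$ with $c_j>0$ and orthogonal $O_j\to I$, and $F(p_j,M_j)=F(p,O_j^\top M_jO_j)\to F(p,M)$.

We use the following case of the Crandall-Ishii Lemma \cite[Theorem 3.2]{CIL92}.

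\begin{lemma}[Crandall-Ishii]\label{lem CI}
Let $K,K'\subset\rr^n$ be compact, let $u\!:K\to\rr$ and $-w\!:K'\to\rr$ be bounded and upper semicontinuous, and let $\zeta\in C^2(\rr^n)$. Suppose $(\hat x,\hat y)$ maximizes $u(x)-w(y)-\zeta(x-y)$ over $K\times K'$, and put $p:=\nabla\zeta(\hat x-\hat y)$. Then there are $M\preceq N$ in $\Sn$, functions $\varphi_j,\eta_j\in C^2(\rr^n)$, maximizers $x_j$ of $u-\varphi_j$ over $K$, and minimizers $y_j$ of $w-\eta_j$ over $K'$, such that
\begin{align*}
\big(x_j,u(x_j),\nabla\varphi_j(x_j),\nabla^2\varphi_j(x_j)\big)&\to(\hat x,u(\hat x),p,M),\\
\big(y_j,w(y_j),\nabla\eta_j(y_j),\nabla^2\eta_j(y_j)\big)&\to(\hat y,w(\hat y),p,N).
\end{align*}
\end{lemma}

In \cite{CIL92}, this is phrased in terms of semijets relative to $K$ and $K'$. A superjet $(p_j,M_j)$ at $x_j$ yields $\varphi_j$ as the quadratic with gradient $p_j$ and Hessian $M_j+I/j$ at $x_j$, plus a large multiple of $|\cdot-x_j|^4$. Subjets yield $\eta_j$ symmetrically.

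\begin{thm}[Comparison Principle]\label{thm comp}
Let $K,K'\subset\rr^n$ be compact with $K\subset\inter K'$. Let $u\!:K\to\rr$ be an upper semicontinuous subsolution in $\inter K$ satisfying the zero boundary condition, and let $w\!:K'\to[0,\infty)$ be a lower semicontinuous supersolution in $\inter K'$. Then $u\le w$ on $K$.
\end{thm}

\begin{proof}
Otherwise, $\max_K(\kappa u-w)>0$ for some $\kappa\in(0,1)$. For $\varepsilon>0$, let $(\hat x,\hat y)$ maximize
\[
\kappa u(x)-w(y)-\varepsilon^{-1}|x-y|^4\quad\text{over }K\times K'.
\]
The maximum is positive and $w\ge0$, so $u(\hat x)>0$ and $|\hat x-\hat y|^4\le\varepsilon\max_Ku$. Fix $\varepsilon$ so small that this forces $\hat y\in\inter K'$. If $\hat x=\hat y$, then testing $w$ with $-\varepsilon^{-1}|\hat x-\cdot|^4$ gives $F^*(0,0)\ge1$, which is false. Hence, $\hat x\ne\hat y$.

Apply Lemma \ref{lem CI} to $\kappa u$, $w$ and $\zeta=\varepsilon^{-1}|\cdot|^4$, and note that $p\ne0$. For large $j$, we have $u(x_j)>0$ and $y_j\in\inter K'$. Thus, $F_*[\varphi_j/\kappa](x_j)\le1$, whether or not $x_j\in\partial K$, and $F^*[\eta_j](y_j)\ge1$. Passing to the limit and using the properties of $F$ listed above, we arrive at the contradiction
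\[
1\le F(p,N)\le F(p,M)=\kappa F(p/\kappa,M/\kappa)\le\kappa.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop uniq}]
The function $w:=\widetilde u_*$ is nonnegative, since at a negative minimum the test function $\varphi\equiv0$ would give $F^*(0,0)\ge1$. Write $T_\iota x=c_\iota O_\iota x+b_\iota$ with $c_\iota>0$ and $O_\iota$ orthogonal, and define $w_\iota:=c_\iota^2\,w\circ T_\iota^{-1}$ on $T_\iota(K)$.

If $y=T_\iota x$ minimizes $w_\iota-\varphi$ over $T_\iota(K)$, then $x$ minimizes $w-c_\iota^{-2}\varphi\circ T_\iota$ over $K$. The gradient and Hessian of $c_\iota^{-2}\varphi\circ T_\iota$ at $x$ are $c_\iota^{-1}O_\iota^\top\nabla\varphi(y)$ and $O_\iota^\top\nabla^2\varphi(y)O_\iota$. By \eqref{invariance} for $F^*$, it follows that $w_\iota$ is a supersolution in $\inter T_\iota(K)$. Theorem \ref{thm comp} now gives
\[
u(x)\le w_\iota(x)\le c_\iota^2\,\widetilde u(T_\iota^{-1}x),\quad x\in K.
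\]
As $\iota\downarrow1$, we have $c_\iota\to1$ and $T_\iota^{-1}x\to x$ within $K$. The upper semicontinuity of $\widetilde u$ yields $u(x)\le\widetilde u(x)$.
\end{proof}

\end{document}
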